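# Analog Neural Nets with Gaussian Noise That Can Hold a Bit for Time τ Recognize Languages of Order τ^{7/8}, and No More

Claude

*Autonomous unpublished manuscript*

A recurrent analog neural net with gaussian noise recognizes only definite languages, in which membership depends on the last $r$ symbols. We ask how large the order $r$ can be. A net of $n$ bounded units with noise of small variance $\sigma^2$ can hold one bit for about $\tau=e^{n/2\sigma^2}$ steps, and the known proofs of definiteness give $r\le\tau^{1+o(1)}$. We show that the largest order is in fact $\tau^{7/8+o(1)}$ over any alphabet of at least two letters, and $\tau^{1/2+o(1)}$ over one letter. The upper bounds hold for arbitrary transition maps. They are attained by high-order nets that recognize a single word. For noise densities proportional to $\exp(-|v/s|^p)$, the exponent $7/8$ becomes $1-2^{-p-1}$. First-order nets already reach a fixed positive power of $\tau$.

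## 1 Introduction

Maass and Sontag (1999) proved that a recurrent analog neural net with gaussian noise can recognize a language only if there is an $r$ such that the last $r$ symbols of a word decide membership. The two halves of their characterization are far apart in quantitative terms. Their proof of necessity allows $r$ to be as large as the time the net takes to forget its state, which is exponential in the number of neurons. Their construction spends at least one neuron on each of the $r$ symbols.

This article determines the exponential rate of the largest possible $r$ when the noise is weak. That rate is strictly below the rate of the forgetting time. The reason is that a recognizer must give a clear answer on every word. It cannot let its memory fade, but has to discard it at an exactly determined moment, and finding that moment uses up part of its protection against noise. Section 2 turns this into an upper bound, and section 3 contains matching constructions.

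We use the version of the Maass–Sontag model in which noise is added to the outputs of the units. Let $\Omega=[-1,1]^n$, let $\operatorname{sat}:\mathbb R^n\to\Omega$ clip each coordinate to $[-1,1]$, and let $U\subseteq\mathbb R$ be a finite alphabet. A *system* consists of a Borel map $f:\Omega\times U\to\Omega$, an initial state $X_0=\xi$, and a Borel set $F\subseteq\Omega$. On input $u_1u_2\ldots$ it evolves by

$$Y_t=f(X_{t-1},u_t),\qquad X_t=\operatorname{sat}(Y_t+V_t).$$

It is a *high-order net* if $f=\operatorname{sat}\circ P$ for a polynomial map $P$, and a *first-order net* if $P$ is affine.

The noise vectors $V_t$ are independent copies of a vector $V$. Its coordinates are independent, with density proportional to $\exp(-|v/s|^p)$ for a fixed $p\ge1$. Gaussian noise of variance $\sigma^2$ is the case $p=2$, $s^2=2\sigma^2$. Put

$$\|x\|=\Big(\frac1n\sum_j|x_j|^p\Big)^{1/p},\qquad \tau=e^{n/s^p},\qquad \theta=1-2^{-p-1}.$$

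Then $V$ has density $\phi(v)=(Zs)^{-n}\tau^{-\|v\|^p}$, where $Z=\int e^{-|t|^p}dt$.

Let $\mu_w$ be the distribution of the state after input $w$, and fix a reliability $\varepsilon\in(0,\frac12)$. The system *recognizes* $L\subseteq U^*$ if $\mu_w(F)\ge\frac12+\varepsilon$ for all $w\in L$ and $\mu_w(F)\le\frac12-\varepsilon$ for all $w\notin L$. The *order* of $L$ is the least $r$ such that

$$vw\in L\iff w\in L\qquad\text{for all }v\in U^*,\ w\in U^r.$$

A language of finite order is *definite*. A language consisting of one word $z$ has order $|z|+1$.

Our main result is the following.

**Theorem 1.** *Let $s\to0$ and $n\to\infty$ with $\log(1/s)=o(n)$. The largest order of a language recognized by a system with $n$ neurons is*

$$\tau^{\theta+o(1)}\quad\text{if }|U|\ge2,\qquad\qquad \tau^{1/2+o(1)}\quad\text{if }|U|=1.$$

*This remains true if one admits only high-order nets and only languages consisting of one word.*

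Thus the exponent for two or more letters is $7/8$ under gaussian noise and $3/4$ under Laplace noise, whatever the reliability. Theorem 1 is the conjunction of theorems 2 and 3.

Two estimates are used throughout. As $s\to0$, uniformly in $n$, we have for all constants $C,\rho>0$

$$C^n=\tau^{o(1)},\qquad s^{-n}=\tau^{o(1)},\tag{1.1}$$

$$\operatorname{Prob}[\|V\|>\rho]\le\tau^{-\rho^p+o(1)}.\tag{1.2}$$

The second follows from Markov's inequality and the identity $\mathbb E\,\tau^{(1-s^p)\|V\|^p}=s^{-n}$.

To compare with preceding work, write $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Lemma 1 of Maass and Sontag (1999) states that a stochastic kernel contracts $d$ by the factor $1-c$ if all its values dominate $c$ times one fixed probability measure (Doeblin's condition). Here $\phi(x-y)\ge\tau^{-(1+\delta)^p}\phi(x)$ for $y\in\Omega$ and $\|x\|\le\delta$. Hence the transition operator $\mathbb K_u$ of every letter satisfies

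$$d(\mathbb K_u\mu,\mathbb K_u\nu)\le(1-c)\,d(\mu,\nu),\qquad c=\tau^{-1-o(1)}.\tag{1.3}$$

It follows that every recognized language is definite, of order at most $\tau^{1+o(1)}$.

The theorem of Rabin (1963) on positive stochastic matrices and its extension to weakly ergodic systems (Ben-Hur, Roitershtein, & Siegelmann, 2004) also derive definiteness from forgetting. No bound on the forgetting time can improve the exponent $1$. To see this, let every unit compute $\operatorname{sat}\big((\delta n)^{-1}\sum_jx_j\big)$. This net preserves either of the values $Y_t=\pm(1,\ldots,1)$ as long as $\|V_t\|\le1-\delta$. By equation 1.2, it holds a bit for $\tau^{(1-\delta)^p-o(1)}$ steps.

We know of no earlier determination of the largest order. Related quantities have been studied: the number of automaton states that a noisy analog system can represent (Maass & Orponen, 1998), the loss of information along a chain of gaussian channels (Subramanian, Vellambi, & Land, 2013), and the size of neural timers that may use noiseless gates (Hitron & Parter, 2019).

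Several of our ingredients are classical. The exponent $1/2$ is the familiar ratio between the zero-rate and the two-codeword error exponents (Shannon, Gallager, & Berlekamp, 1967). We use counting modulo a random prime (Freivalds, 1982) and fingerprinting in the spirit of Karp and Rabin (1987). We also use decoding with erasures (Forney, 1968), and the idea of protecting one bit better than the rest of a message (see Borade, Nakiboğlu, & Zheng, 2009).

## 2 A Constraint on the Order of Recognized Languages

**Theorem 2.** *As $s\to0$, uniformly in $n$, every language recognized by a system has order at most $\tau^{\theta+o(1)}$. If $|U|=1$, the order is at most $\tau^{1/2+o(1)}$.*

**Remark.** The proof uses no property of the saturation applied after the noise except measurability. The bounds are also uniform in $U$.

### 2.1 Two General Facts About Noisy Systems on the Cube

The first fact says that every long computation contains a moment at which a displacement of the state by a macroscopic distance hardly affects the outcome.

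**Lemma 1.** *Fix $\rho,\eta>0$, $\alpha>\rho^p$ and an integer $k$. Let $T=\lceil\tau^\alpha\rceil$, and let $s$ be sufficiently small. For any system, any input $u_1\ldots u_T$ and any $k$ distributions of $X_0$, there is a time $t\in\{1,\ldots,T\}$ with the following property. Let $G(y)$ be the distribution of $X_T$ when the system is run from $Y_t=y$, and let*

$$\Gamma=\{y\in\Omega\mid d(G(y),G(y'))\le\eta\text{ for all }y'\in\Omega\text{ with }\|y-y'\|\le\rho\}.$$

*Then $\operatorname{Prob}[Y_t\in\Gamma]\ge1-\eta$ under each of the $k$ distributions.*

**Proof.** The map $G$ is continuous with respect to $d$, so $\Gamma$ is closed.

Let $h_t(y)$ be the density of $Y_T+V_T$ when the system is run from $Y_t=y$. It is a mixture of translates of $\phi$, so its squared norm in $L^2(\mathbb R^n)$ is at most $\phi(0)$. For $t<T$ we have

$$h_t(y)=\mathbb E\,g_t(y+V),\qquad\text{where } g_t(x)=h_{t+1}\big(f(\operatorname{sat}x,u_{t+1})\big).$$

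Thus $h_t(Y_t)$ is a martingale with values in $L^2$. Put $v_t(y)=\mathbb E\,\|g_t(y+V)-h_t(y)\|_{L^2}^2$, and start the system from the average of the $k$ distributions. Orthogonality of martingale increments gives

$$\sum_{t=1}^{T-1}\mathbb E\,v_t(Y_t)\le\phi(0).$$

Choose the $t$ with the smallest summand. By Markov's inequality, under each of the $k$ distributions, $y=Y_t$ satisfies

$$v_t(y)\le\frac{k\,\phi(0)}{\eta(T-1)}=\tau^{-\alpha+o(1)}\tag{2.1}$$

with probability at least $1-\eta$. We show that every such $y$ lies in $\Gamma$.

Fix $\delta>0$ with $(\rho+\delta)^p<\alpha$, and let $\|y'-y\|\le\rho$. If $\|x-y'\|\le\delta$, then

$$\phi(x-y')\le\phi(0)\le\tau^{(\rho+\delta)^p}\phi(x-y).$$

The ball $B=\{\|x\|\le2\}$ has volume at most $(e^{2^p}Z)^n=\tau^{o(1)}$. Splitting the next integral at $\|x-y'\|=\delta$ and applying the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\|h_t(y')-h_t(y)\|_{L^1(B)}&\le\int\|g_t(x)-h_t(y)\|_{L^1(B)}\,\phi(x-y')\,dx\\&\le2\operatorname{Prob}[\|V\|>\delta]+\Big(\operatorname{vol}(B)\,\tau^{(\rho+\delta)^p}v_t(y)\Big)^{1/2}.\end{aligned}$$

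This tends to $0$ uniformly, by equations 1.2 and 2.1. Outside $B$, both densities have mass at most $\operatorname{Prob}[\|V\|>1]$, which also tends to $0$. Applying $\operatorname{sat}$ does not increase $d$. Hence $d(G(y),G(y'))\le\eta$ for small $s$. ∎

By passing through the midpoint of two points of $\Gamma$, we get

$$d(G(y),G(y'))\le2\eta\qquad\text{if }y,y'\in\Gamma\text{ and }\|y-y'\|\le2\rho.\tag{2.2}$$

The second fact adapts the Plotkin and Johnson bounds of coding theory to the solid cube. It is the source of the two exponents.

**Lemma 2.** *In each of the following cases, $m$ is bounded by a constant that depends only on $p$ and $\rho$.*

*(a) $\rho^p>1/2$, and $a_1,\ldots,a_m\in\Omega$ have pairwise distances greater than $2\rho$.*

*(b) $\theta<\rho^p<1$, and $a_1,\ldots,a_m\in\Omega$ have pairwise distances greater than $\rho$, and all have distance greater than $2\rho$ from one point $b\in\Omega$.*

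**Proof.** Assume $m\ge2$, and in case (a) take $b$ arbitrary. Choose a coordinate uniformly at random. Round that coordinate of each of the $m+1$ points to $\pm1$, independently and preserving its mean, and call the results $\tilde a_i,\tilde b$. By Jensen's inequality, any two of the points satisfy $\|x-y\|^p\le2^p\operatorname{Prob}[\tilde x\ne\tilde y]$.

Let $Q$ be the fraction of indices $i$ with $\tilde a_i\ne\tilde b$, and let $q=\mathbb EQ$. The fraction of pairs $i\ne j$ with $\tilde a_i\ne\tilde a_j$ is $2Q(1-Q)\,m/(m-1)$. By concavity,

$$\Big(1-\frac1m\Big)\min_{i\ne j}\|a_i-a_j\|^p\le2^{p+1}q(1-q).$$

In case (a), this gives $1-1/m\le1/(2\rho^p)<1$. In case (b), we have $q\ge\rho^p>1/2$, so $q(1-q)\le\rho^p(1-\rho^p)$. This gives $1-1/m\le2^{p+1}(1-\rho^p)<1$. ∎

### 2.2 Proof of Theorem 2

Let the system recognize $L$, which is definite by equation 1.3. Write $v\sim v'$ if $vw\in L\iff v'w\in L$ for all $w$. Stochastic kernels do not increase $d$, so

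$$d(\mu_v,\mu_{v'})<2\varepsilon\quad\text{implies}\quad v\sim v'.\tag{2.3}$$

Put $\eta=\varepsilon/4$. We verify the hypothesis of equation 2.3 by means of the next lemma.

**Lemma 3.** *Let $G$ be a stochastic kernel on $\Omega$, let $a_1,\ldots,a_m\in\Omega$, and let $\nu,\nu'$ be probability measures. Let $(C_l)_{l\le m}$ and $(C'_l)_{l\le m}$ be two families of disjoint Borel sets, with $\sum_l\nu(C_l)\ge1-\eta$ and $\sum_l\nu'(C_l')\ge1-\eta$. Assume that $d(G(y),G(a_l))\le2\eta$ on $C_l\cup C'_l$, and that $|\nu(C_l)-\nu'(C'_l)|\le\eta/m$, for each $l$. Then $d(\int G\,d\nu,\int G\,d\nu')<2\varepsilon$.*

**Proof.** For any Borel set $A$, the number $\int G(y)(A)\,d\nu(y)$ is within $3\eta$ of $\sum_l\nu(C_l)G(a_l)(A)$. The same holds for $\nu'$ and the sets $C_l'$. The two sums differ by at most $\eta$, and $7\eta<2\varepsilon$. ∎

*One letter.* Let $U=\{0\}$, and fix $1/2<\rho^p<\alpha$. Let $m$ be the bound in lemma 2(a), and fix an integer $k>(m/\eta+1)^m$. Apply lemma 1 to the input $0^T$ and the initial distributions $\mu_{0^j}$, $0\le j<k$.

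A maximal subset of $\Gamma$ with pairwise distances greater than $2\rho$ has at most $m$ points $a_l$. Partition $\Gamma$ into cells $C_l$ lying within $2\rho$ of $a_l$. By the choice of $k$, there are $j<j'$ for which the two distributions of $Y_t$ give every cell the same weight up to $\eta/m$. Equation 2.2, lemma 3 and equation 2.3 yield $0^{T+j}\sim0^{T+j'}$.

So membership in $L$ is periodic from length $T+j$ on. It is eventually constant, because $L$ is definite. Hence it is constant from length $T+j$ on, and the order is at most $T+k$. Since $\alpha>1/2$ was arbitrary, this proves the second assertion.

*Any alphabet.* Fix $\theta<\rho_0^p<\rho^p<\alpha<1$, and put $\delta=\rho-\rho_0$. Suppose that the order exceeds $NT$, where $T=\lceil\tau^\alpha\rceil$. We show that $N\le C^n$ for a constant $C$. By equation 1.1, this proves the theorem.

There are words $w_1,\ldots,w_N$ of length $T$ and a word $v$ such that exactly one of $w_1\cdots w_N$ and $vw_1\cdots w_N$ belongs to $L$. Put

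$$P_i^0=w_1\cdots w_i,\qquad P_i^1=vw_1\cdots w_i.$$

Then $P_i^0\not\sim P_i^1$ for every $i\le N$. Apply lemma 1 to the input $w_i$ and the two distributions reached after $P_{i-1}^0$ and $P_{i-1}^1$. We obtain a time $t_i$, a kernel $G_i$, a set $\Gamma_i$, and two distributions $\nu_i^0,\nu_i^1$ of $Y_{t_i}$. They satisfy

$$\mu_{P_i^e}=\int G_i\,d\nu_i^e\qquad(e=0,1).$$

These two mixtures are at distance at least $2\varepsilon=8\eta$, and each $\nu_i^e$ has mass at most $\eta$ outside $\Gamma_i$. So there are $b,b'\in\Gamma_i$ with $d(G_i(b),G_i(b'))>4\eta$. By equation 2.2, every point of $\Gamma_i$ has distance greater than $2\rho$ from $b$ or from $b'$.

Lemma 2(b), applied twice with $\rho_0$, now shows that a maximal subset of $\Gamma_i$ with pairwise distances greater than $\rho_0$ has at most $m$ points, for a constant $m$. Call these points $a_{i,l}$, and partition $\Gamma_i$ into cells $C_{i,l}$ lying within $\rho_0$ of $a_{i,l}$.

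Divide $\Omega$ into $\lceil2/\delta\rceil^n$ cubes of side at most $\delta$. The *type* of $i$ consists of:

- the number of points $a_{i,l}$;
- the cube containing each of them;
- the weights $\nu_i^e(C_{i,l})$, rounded down to multiples of $\eta/m$.

There are at most $C^n$ types. Suppose that $i<j$ have the same type. Then $C_{i,l}$ and $C_{j,l}$ both lie within $\rho_0+\delta=\rho$ of $a_{i,l}$. Since $a_{i,l}\in\Gamma_i$, the kernel $G_i$ is within $\eta$ of $G_i(a_{i,l})$ on both cells. Lemma 3 gives

$$d\Big(\int G_i\,d\nu_i^e,\ \int G_i\,d\nu_j^e\Big)<2\varepsilon\qquad(e=0,1).\tag{2.4}$$

Write $w_i=w_i'w_i''$ with $|w_i'|=t_i$, and similarly for $j$. The second measure in equation 2.4 is the distribution reached after the input

$$P_{j-1}^e\,w_j'\,w_i''=P_i^e\,\omega,\qquad\text{where }\omega=w_{i+1}\cdots w_{j-1}w_j'w_i''.$$

The word $\omega$ is nonempty and does not depend on $e$. By equation 2.3, $P_i^e\omega\sim P_i^e$. The relation $\sim$ is preserved by appending a word, so $P_i^e\omega^k\sim P_i^e$ for all $k$.

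Since $L$ is definite, $P_i^0\omega^k\sim P_i^1\omega^k$ for large $k$. Hence $P_i^0\sim P_i^1$, a contradiction. All types are therefore distinct, and $N\le C^n$. ∎

## 3 Construction of Noisy Neural Nets That Recognize Long Words

**Theorem 3.** *Let $s\to0$ with $\log(1/s)=o(n)$. Fix $\alpha\in(0,1/2)$ if $|U|=1$, and $\alpha\in(0,\theta)$ if $|U|\ge2$. Then eventually there is a word $z\in U^*$ with $|z|\ge\tau^\alpha$ such that a high-order net with $n$ neurons recognizes $\{z\}$.*

For two letters, the idea is that only one bit has to survive the whole computation, namely whether the input has been correct so far. The other data serve local checks and may be lost from time to time, provided that the loss is noticed. To correct noise of size $\rho$, codewords must be $2\rho$ apart. To notice it, slightly more than $\rho$ suffices. This is the configuration of lemma 2(b).

### 3.1 From Automata to High-Order Nets

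The following lemma is a variant of the stability theorem of Rabin (1963).

**Lemma 4.** *If a system with $f(\Omega\times U)\subseteq\{-1,1\}^n$ recognizes $L$ with reliability $\varepsilon'>\varepsilon$, then a high-order net with the same $n$ recognizes $L$ with reliability $\varepsilon$.*

**Proof.** Let $\nu$ be the unit mass at $\xi$ plus the image under $\operatorname{sat}$ of the measure $\sup_{y\in\Omega}\phi(x-y)\,dx$. It is finite and dominates every $\mu_w$. Let $\gamma>0$. By Lusin's theorem, there is a compact $K\subseteq\Omega$ with $\nu(\Omega\setminus K)\le\gamma$ such that $f$ is continuous on $K\times U$. By the Weierstrass theorem, some polynomial map $P$ is within $1$ of $2f$ on $K\times U$ in every coordinate. On that set, $\operatorname{sat}\circ P=f$.

Let $\tilde\mu_w$ denote the distributions of the net $\operatorname{sat}\circ P$. Equation 1.3 gives

$$d(\tilde\mu_{wu},\mu_{wu})\le(1-c)\,d(\tilde\mu_w,\mu_w)+\gamma.$$

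So $d(\tilde\mu_w,\mu_w)\le\gamma/c$ for all $w$. Take $\gamma=c(\varepsilon'-\varepsilon)$. ∎

It therefore suffices to construct, for each fixed $\eta\in(0,1)$, a system with values in $\{-1,1\}^n$ whose error probability is at most $2\eta+o(1)$, uniformly over all words. Put

$$\ell=\lceil\alpha\log_2\tau\rceil,\qquad b=\lceil4\ln\ell\rceil.$$

Our hypothesis implies $\log\ell=o(n)$. Fix $\rho$ such that $\rho^p$ lies strictly between $\alpha$ and the relevant exponent, $1/2$ or $\theta$.

The noise supplies the random choices. Since $Y_t\in\{-1,1\}^n$ and the noise is symmetric, the vector $(|X_{t,j}|)_{j\le n}$ has, for $t\ge1$, a fixed product distribution and is independent of $V_1,\ldots,V_{t-1}$. We extract two things from it.

- The *key* $\kappa(X_t)\in\{0,1\}^b$ records which of the first $b$ coordinates have absolute value $1$. Each does so with probability $\frac12+o(1)$. So every key has probability at most $0.6^b\le\ell^{-2}$.
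- An *alarm* occurs if $|X_{t,n}|\le\beta$. We choose $\beta<1$ so that this has probability $\eta2^{-\ell}$.

We will describe automata with $\ell^{O(1)}$ states and a transition function $\Delta(q,u,\kappa)$ that may consult a key. One state $\dagger$, called *dead*, is absorbing and rejecting. The other states are *live*. Given codewords $\chi(q)\in\{-1,1\}^n$ and a decoder $D$ from $\Omega$ to the states, define

$$f(x,u)=\begin{cases}\chi(\dagger)&\text{if }|x_n|\le\beta,\\ \chi\big(\Delta(D(x),u,\kappa(x))\big)&\text{otherwise.}\end{cases}$$

The system starts at the codeword of the initial state, and accepts if $D(x)$ is an accepting state. In both constructions, $D(x)=\dagger$ whenever $\|x-\chi(\dagger)\|\le\rho$.

Call the event $\|V_t\|>\rho$ a *fault*, and put $H=\lceil2^\ell/\eta^2\rceil$. By equation 1.2, any given $H$ steps contain a fault with probability $o(1)$.

Suppose that $|w|>H$. An alarm occurs at one of the $H$ times preceding $|w|$ with probability at least $1-e^{-1/\eta}\ge1-\eta$. After an alarm, the system stays dead until the next fault. So $w$ is accepted with probability at most $\eta+o(1)$.

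Our words $z$ have length at most $2^{\ell+1}$, so an alarm interrupts the reading of $z$ with probability at most $2\eta$. It remains to consider $z$ and the words of length at most $H$, and for these we may disregard runs that contain a fault.

### 3.2 Proof of Theorem 3 for One Letter

Let $z=0^{2^\ell}$. At its second step, the automaton reads the key as an integer $\kappa\in\{1,\ldots,2^b\}$ and stores the $\kappa$th prime $\pi$. From then on it keeps the length $t$ of the input modulo $\pi$. It accepts if $t\ge2$ and $t\equiv2^\ell\pmod\pi$. This takes $\ell^{O(1)}$ states.

The automaton accepts $z$. If $t\le H$ and $t\ne2^\ell$, then $t-2^\ell$ has $O(\ell)$ prime divisors, so $0^t$ is accepted with probability $O(1/\ell)$.

Choose all codewords uniformly and independently. For $q\ne q'$, the expectation of $\|\chi(q)-\chi(q')\|^p$ is $2^{p-1}>(2\rho)^p$. There are only $e^{o(n)}$ pairs, so by Hoeffding's inequality some choice makes all distances greater than $2\rho$. Let $D$ decode to a nearest codeword. In the absence of faults and alarms, the system follows the automaton exactly. ∎

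### 3.3 Proof of Theorem 3 for Two or More Letters

We may assume that $U=\{0,1\}$, since any other letter can be sent to $\dagger$.

*The code.* Fix $\delta\in(0,\rho)$ with $(\rho+\delta)^p<\theta$. Let $\chi(\dagger)=(-1,\ldots,-1)$. Choose the coordinates of all live codewords independently, each equal to $+1$ with probability $\theta$. For distinct live states $q,q'$,

$$\mathbb E\|\chi(q)-\chi(\dagger)\|^p=2^p\theta,\qquad\mathbb E\|\chi(q)-\chi(q')\|^p=2^{p+1}\theta(1-\theta)=\theta.$$

By Hoeffding's inequality again, some choice satisfies

$$\|\chi(q)-\chi(\dagger)\|>2\rho,\qquad\|\chi(q)-\chi(q')\|>\rho+\delta\tag{3.1}$$

for all such $q,q'$.

Let $D(x)=\dagger$ within distance $\rho$ of $\chi(\dagger)$, and let $D(x)=q$ within distance $\delta$ of a live codeword $\chi(q)$. Everywhere else let $D(x)=\bot$, a particular live state specified below.

By equation 3.1, in the absence of a fault the dead state is decoded correctly, and a live state $q$ is decoded as $q$ or as $\bot$. It is decoded as $q$ unless $\|V_t\|>\delta$, an event we call an *erasure*. Erasures may be numerous during a long computation. However, $\ell=O(\log\tau)$, so any given $O(\ell)$ steps contain one with probability $o(1)$.

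*The word.* Take a binary shift register sequence of maximal period (Golomb, 1967):

$$z_1=\cdots=z_\ell=1,\qquad z_t=\sum_{j=1}^\ell g_jz_{t-j}\pmod2\quad(t>\ell).$$

Its period is $2^\ell-1$, and each nonzero block of $\ell$ bits occurs once per period. So the block $1^\ell$ ends at position $\ell$, and next at position $R=2^\ell+\ell-1$. We let $z=z_1\cdots z_{R+2\ell}$.

For an input $w$ and $t>\ell$, define the *defect* $d_t=w_t+\sum_jg_jw_{t-j}\pmod2$. All defects of $z$ vanish.

*The automaton.* It passes through three phases.

1. In the *header*, it compares the first $3\ell$ letters with those of $z$, and dies at a mismatch.
2. In the *body*, it counts the current run of consecutive $1$s, starting from the count $0$. It leaves the body when the count reaches $\ell$.
3. In the *trailer*, it compares the next $2\ell$ letters with $z_{R+1}\cdots z_{R+2\ell}$, and dies at a mismatch. It accepts on completing the trailer, and dies on any further letter.

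In parallel, it starts a *test* every $\ell$ letters. A test that begins with letter $i+1$ interprets $\kappa=\kappa(X_i)$ as an element of the field $GF(2^b)$. It reads $2\ell$ letters and computes

$$\sum_{j=1}^{\ell}d_{i+\ell+j}\,\kappa^j.\tag{3.2}$$

If the result is nonzero, the automaton dies.

Expression 3.2 is a linear form in $w_{i+1},\ldots,w_{i+2\ell}$, whose coefficients depend only on $\kappa$ and on the position within the test. So a test needs to store only its key, its position and a partial sum. At most two tests run at once. The number of states is thus $\ell^{O(1)}$.

The state $\bot$ is the one in which the automaton is in the body, the count is $0$, no test is running, and a test is about to start.

*Acceptance of $z$.* On this input every test passes, wherever it starts. There is no erasure at time $0$, so the count never includes the first letter. Hence, whatever erasures occur, the automaton does not enter the trailer while the input read so far is a prefix of $z$ shorter than $R$.

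With probability $1-o(1)$, there is no erasure at the times $R-\ell,\ldots,R+2\ell$. Then, barring an alarm, the automaton enters the trailer at time $R$ and accepts $z$.

*Rejection of $w\ne z$.* Let $k$ be the length of the longest common prefix of $w$ and $z$. We discard the event, of probability $o(1)$, that an erasure occurs within $4\ell$ steps of time $k$.

If $k\ge R$, the automaton enters the trailer at time $R$ unless it is already dead. Then either $w$ ends before the trailer is complete, or letter $k+1$ kills the automaton.

If $k<R$, the trailer is not entered before time $t=k+1$. So $w$ is rejected unless $|w|\ge t+2\ell$, which we now assume. If $t\le3\ell$, the header detects the mismatch.

Otherwise $d_t=1$. Unless it is dead, the state encoded by $Y_{t-2\ell}$ determines an index $i\in[t-2\ell,\,t-\ell-1]$ such that a test is due to begin with letter $i+1$. The key $\kappa(X_i)$ is independent of that state. For this $i$, expression 3.2 contains $d_t$, so it is a nonzero polynomial in $\kappa$ of degree at most $\ell$. The key is a root with probability at most $\ell\cdot\ell^{-2}$. Outside this event and the discarded one, the automaton is dead by time $i+2\ell\le|w|$. Erasures never revive it, so $w$ is rejected.

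This completes the proof of theorem 3, and hence of theorem 1. ∎

### 3.4 First-Order Nets

Lemma 4 gives no bound on the degree of $P$. We now show that degree one suffices for a fixed power of $\tau$.

**Theorem 4.** *There is an $\alpha_1>0$, depending only on $p$, with the following property. If $s\to0$ and $s\ge1/n$, then eventually a first-order net with $n$ neurons recognizes $U^r$ for some $r\ge\tau^{\alpha_1}$.*

We use random sign patterns whose span contains only well-spread vectors. Such subspaces go back to Kashin (1977), and the resulting error correction resembles that in Hopfield nets (Newman, 1988). For $x\in\mathbb R^N$, write $|x|=(N^{-1}\sum_jx_j^2)^{1/2}$. Let $|\cdot|_2$ be the ordinary Euclidean norm, and let $\mathbf 1=(1,\ldots,1)$.

**Lemma 5.** *For each $\zeta\in(0,1)$ there is a $\gamma\in(0,1)$ such that the following holds for large $N$ and $m=\lfloor\gamma N\rfloor$. There is a matrix $A$ with columns $e_0,\ldots,e_{m-1},\mathbf 1\in\{-1,1\}^N$ such that $\frac12|a|_2\le|Aa|\le2|a|_2$ for all $a$. Moreover, if all but at most $\gamma N$ coordinates of $Aa$ are replaced by $0$, the resulting vector has norm at most $\zeta|Aa|$.*

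**Proof.** With probability at least $1-2e^{-t^2}$, a $k\times l$ matrix of independent random signs maps all Euclidean unit vectors to vectors whose length is within $C(\sqrt l+t)$ of $\sqrt k$. Here $C$ is an absolute constant (Vershynin, 2018, theorem 4.6.1).

Apply this with $t^2=2\gamma N\ln(e/\gamma)$ to a random $N\times(m+1)$ matrix, and to its submatrices with $m$ rows, of which there are at most $(e/\gamma)^{\gamma N}$. With positive probability, all these estimates hold at once. For small $\gamma$ we have $\sqrt m+C(\sqrt{m+1}+t)\le\zeta\sqrt N/2$, which gives both assertions. Multiplying rows by signs turns the last column into $\mathbf 1$. ∎

**Proof of Theorem 4.** The net ignores the identity of the input letters. Let $\ell=\lceil\alpha_1\log_2\tau\rceil$, where $\alpha_1<1$ is chosen at the end, and fix a small $\eta>0$.

*A counter machine.* Consider a machine with a finite control, a fair coin, and a fixed number of counters modulo $m$. Each counter can be incremented, decremented, held, and tested for zero. We will have $m=\Theta(n)$, so that $\ell\le m^{p+2}$ for large $n$.

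The automaton of section 3.2 has to draw a key, find the corresponding prime $\pi$, compute $2^\ell\bmod\pi$, and repeatedly increment and compare a residue. Each of these tasks needs $O(\log m)$ bits of storage and $m^{O(1)}$ steps. A fixed number of counters can hold these bits and access them by doubling and halving. Further counters, chained as an odometer, divide time into rounds of equal length $m^{O(1)}$, each long enough for all the tasks.

We obtain one machine, depending only on $p$, that receives $\ell$ in its initial counter contents. It emits a signal at the end of round $i$ exactly when $i\equiv2^\ell\pmod\pi$.

*The noiseless net.* Set aside two neurons, and divide the others into a fixed number of blocks of size $N=\Theta(n)$, leaving any remainder unused. Take $A$ from lemma 5, with $\zeta$ to be chosen, and let $E$ be its column space.

For $j=-1,0,1$, let $S_j$ be the orthogonal projection onto $E$ followed by the linear map $e_i\mapsto e_{i+j\bmod m}$, $\mathbf 1\mapsto\mathbf 1$. Its operator norm is at most $4$. The coefficient of $e_0$ in the projection of $x$ is a linear function bounded by $2|x|$.

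A boolean gate is a block with value $\pm\mathbf 1$, which other blocks read through its mean. A counter with value $i$ consists of three blocks $B_{-1},B_0,B_1$, one holding $e_i$ and the others $-\mathbf 1$. Thus $x=B_{-1}+B_0+B_1+2\cdot\mathbf 1$ equals $e_i$. Block $B_j$ receives the weighted input

$$2S_jx+2(c_j-1)\mathbf 1,$$

where the control bit $c_j$ is $+1$ for the desired operation and $-1$ for the other two. Its new value is $e_{i+j}$ or $-\mathbf 1$ accordingly. The zero test reads the coefficient of $e_0$ in $x$. The finite control is a fixed circuit of gates, which takes a fixed number of steps per machine step. We scale the gates so that all weighted inputs have absolute value at least $2$.

Let $r$ be the time at which the signal for round $2^\ell$ appears, for one step, at an output gate. Then $\tau^{\alpha_1}\le r\le\tau^{\alpha_1+o(1)}$. As in section 3.2, the output is on at any other given time $t=O(r)$ with probability $O(1/\ell)$.

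The two reserved neurons have zero weights, so their values $x',x''$ are clipped noise. We initialize them to $1$, and the machine ignores its first few coins. Choose $\beta$ with $\operatorname{Prob}[0<x''<\beta]=\eta/r$. Three *source* blocks receive $\Lambda x'\mathbf 1$, $\Lambda x''\mathbf 1$ and $\Lambda(\beta-x'')\mathbf 1$. We take $\Lambda$ so large that, except with probability $1/\tau$, all their entries have absolute value at least $2$.

The first source is the coin. The conjunction of the other two is an *alarm* gate. A *life* gate, initially $\mathbf 1$, receives

$$4\big(\operatorname{mean}(\text{life})-\operatorname{mean}(\text{alarm})-1\big)\mathbf 1.$$

The net accepts if the life gate and the output gate both have positive mean.

*Error correction.* Suppose that every block is within $\lambda$ of its intended value in the norm $|\cdot|$. The error in the weighted input of each block then lies in $E$ and has norm at most $K\lambda$. The constant $K\ge8$ depends only on the machine. It does not depend on $\zeta$, nor on $\Lambda$, since the sources read no block. Choose $\zeta=1/(2K)$ and $\lambda=\sqrt\gamma/K$.

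The input error exceeds $1$ in absolute value in at most $\gamma N$ coordinates. In all other coordinates, saturation removes it. By lemma 5, the error after saturation is at most $\zeta K\lambda=\lambda/2$.

The noise then changes coordinate $j$ by at most $\min(|V_j|,2)$. For every $a>0$ we have $\min(|v|,2)^2\le a^2+4|v/a|^p$. So there is a constant $\rho\in(0,1)$ such that $\|V\|\le\rho$ changes each block by at most $\lambda/2$.

Call it a fault if $\|V_t\|>\rho$ or if the exceptional event for the sources occurs. Until the first fault, all errors remain at most $\lambda$. Fix $\alpha_1<\rho^p$, and let $H=\lceil r/\eta^2\rceil+3$. Any given $H$ steps contain a fault with probability $o(1)$. Thus the net decides all words of length at most $H$ with error probability at most $\eta+o(1)$.

For a longer word, with probability at least $1-\eta-o(1)$, the last $H$ steps contain no fault and include a time, at least three steps before the end, at which $0<x''<\beta$. Whatever the previous state, the alarm gate then turns on. The life gate turns off and stays off, so the word is rejected. ∎

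## 4 Conclusions

Weak gaussian noise imposes three different time scales on a recurrent system of bounded units. Up to factors $\tau^{o(1)}$, such a system can hold a bit for time $\tau$. It can recognize a language that depends on the past for time $\tau^{7/8}$. Over one letter, where the input offers no help with keeping time, it reaches only $\tau^{1/2}$. The last two limits are not visible in the mixing rate. They come from the geometry of the cube and from the requirement that every word be classified with a margin.

For first-order nets with gaussian noise and $\sigma\ge1/n$, theorems 2 and 4 show that the largest order is $\exp(\Theta(n/\sigma^2))$ as $\sigma\to0$. We have not determined the constant in that exponent. The exact exponents at a fixed noise level also remain open.
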